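\documentclass[10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm}
\usepackage[margin=2.0cm]{geometry}
\usepackage[breakable]{tcolorbox}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}
\setlist[enumerate]{label=(\roman*)}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{algorithm}{Algorithm}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\gap}{\operatorname{gap}}
\newcommand{\prox}{\operatorname{prox}}
\newcommand{\Proj}{\operatorname{Proj}}
\allowdisplaybreaks

\begin{document}

\title{\bfseries The Exact Approximation Threshold for the Proximal Operator of the $L_1$ Norm Minus the Spectral Norm}
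\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we ask how well one can evaluate the proximal operator of the entrywise $L_1$ norm minus the spectral norm. Pham, Dao, Eberhard, and Sultanova proposed this regularizer for robust principal component analysis and treated it by linearization. In contrast to the vector case, which has a closed form, we show that exact evaluation is NP-hard. We then determine the best additive error attainable in polynomial time. Let $\tau$ be the weight of the regularizer, and let the two largest singular values of the soft-thresholded input differ by at least $g$. For each fixed $\varepsilon>0$, a branching linearization algorithm attains error $\frac12(\tau-g)_+^2+\varepsilon\tau^2$. For $g<\tau$, error $\frac12(\tau-g)^2-\varepsilon\tau^2$ is unattainable under the exponential time hypothesis. Under this hypothesis, an approximation scheme therefore exists exactly when $g\geq\tau$, and for unrestricted inputs soft thresholding, which ignores the spectral norm, has the best possible worst-case error. The algorithm and its error bound remain valid with any closed proper convex function in place of the $L_1$ norm.
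\end{abstract}

\noindent{\bf Mathematics Subject Classification (MSC 2020):} 90C26, 90C60, 68Q17, 65K05.

\section{Introduction}

For a real matrix $X$, we write $\|X\|$, $\|X\|_F$, $\|X\|_*$, and $\|X\|_1$ for the spectral, Frobenius, nuclear, and entrywise $L_1$ norms. On vectors and tensors, $\|\cdot\|$ is the Euclidean norm. We put $t_+=\max\{t,0\}$ and $\gap(X)=\sigma_1(X)-\sigma_2(X)$, where $\sigma_1\geq\sigma_2$ are the two largest singular values ($\sigma_2=0$ for a single row or column).

Our subject is the problem
\begin{equation}\label{eq:prob}
\min_{S\in\R^{m\times d}}\ \Phi(S):=\frac12\|S-Y\|_F^2+f(S)-\tau\|S\|,
\end{equation}
where $Y\in\R^{m\times d}$, $\tau>0$, and $f$ is proper, lower semicontinuous, and convex. The main case is
\begin{equation}\label{eq:l1}
\min_{S\in\R^{m\times d}}\ \frac12\|S-Y\|_F^2+\tau\big(\|S\|_1-\|S\|\big),
\end{equation}
which defines the proximal operator of the regularizer proposed by Pham, Dao, Eberhard, and Sultanova \cite{PDES}. For $d=1$ this regularizer is the $L_1-L_2$ penalty, and Lou and Yan \cite{LY} solved \eqref{eq:l1} in closed form. The Bregman proximal linearized ADMM (BPL-ADMM) of \cite{PDES} does not solve \eqref{eq:l1}. It replaces $\|S\|$ by a linear minorant and applies soft thresholding. Can this linearization be avoided, as it can for vectors? If not, how close to the true proximal step can an efficient method come?

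We answer both questions. Call $\Phi(S)-\min\Phi$ the \emph{error} of $S$, and let $A=\prox_f(Y)$, which for \eqref{eq:l1} is the soft-thresholded input. Problem \eqref{eq:l1} is NP-hard (Theorem~\ref{t:NP}). On inputs with $\gap(A)\geq g$, the infimum of the errors that polynomial-time algorithms can guarantee is
\begin{equation}\label{eq:curve}
\tfrac12(\tau-g)_+^2 .
\end{equation}
The upper bound (Theorem~\ref{t:upper}) is unconditional and extends to \eqref{eq:prob}, given access to $\prox_f$. The lower bound (Theorem~\ref{t:lower}) assumes the exponential time hypothesis (ETH). When $\gap(A)>\frac{1+\sqrt2}{2}\tau$, a simple shifted linearization converges linearly to the global minimizer from any starting point (Theorem~\ref{t:linear}).

We know of no earlier complexity result for \eqref{eq:l1} beyond the vector case \cite{LY}. By duality, \eqref{eq:prob} amounts to maximizing a smooth convex function over rank-one matrices. The generalized power method \cite{JNRS} gives stationarity guarantees for problems of this type, whereas our guarantees are global. Spectral gaps have been used to show that convex matrix problems have rank-one solutions \cite{DV,Garber}. Here the gap determines the approximability of a nonconvex problem. The nearest hardness results concern sparse principal component analysis \cite{CPR,LX} and the $2\to4$ norm \cite{BBHKSZ}. Our reduction builds on ideas from \cite{NZ,BBHKSZ}, as detailed in Appendix~\ref{app}.

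Two models in which problem \eqref{eq:prob} arises are the following.

\begin{example}[Robust principal component analysis (RPCA) \cite{PDES}]\label{ex:RPCA}
A data matrix $M$ is split into a low-rank part and a sparse part by solving
\begin{equation}\label{eq:RPCA}
\min_{L,S\in\R^{m\times d}}\ \|L\|_*+\tau\big(\|S\|_1-\|S\|\big)+\frac12\|L+S-M\|_F^2,\qquad \tau=\frac1{\sqrt{\max\{m,d\}}}.
\end{equation}
These are the parameters used in \cite[Section~4.1]{PDES}. Without linearization, the $S$-update of BPL-ADMM is an instance of \eqref{eq:l1}. We return to this model in Section~\ref{sec:RPCA}.
\end{example}

\begin{example}[Rank-one penalties \cite{GS}]
A positive semidefinite matrix $S$ has rank at most one exactly when $\operatorname{tr}S-\|S\|=0$. A proximal step for this penalty, over a closed convex set of such matrices, is problem \eqref{eq:prob} with $f$ equal to $\tau\operatorname{tr}$ plus the indicator function of the set.
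\end{example}

Section~\ref{sec:prelim} contains the dual formulation and the facts that we quote. Section~\ref{sec:main} presents the algorithm and proves the upper and lower bounds. Section~\ref{sec:RPCA} applies them to RPCA, and Section~\ref{sec:conclusion} concludes. One auxiliary construction is carried out in Appendix~\ref{app}.

\section{Preliminaries}\label{sec:prelim}

Replacing $S$, $Y$, and $f$ by $S/\tau$, $Y/\tau$, and $\tau^{-2}f(\tau\,\cdot)$ divides errors by $\tau^2$ and $\gap(A)$ by $\tau$. We therefore take $\tau=1$ in Sections~\ref{sec:prelim} and~\ref{sec:main}. Let
\[
\cZ=\{uv^\top:\ \|u\|=\|v\|=1\}\subseteq\R^{m\times d},\qquad \cB=\{tZ:\ t\in[0,1],\ Z\in\cZ\}.
\]
We call $Z\in\cZ$ a \emph{leading matrix} of $X$ if $\langle X,Z\rangle=\|X\|$. It is unique when $\gap(X)>0$.

\begin{lemma}[Spectral gap]\label{l:gap}
Let $X,W\in\R^{m\times d}$, and let $Z_X$ be a leading matrix of $X$.
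\begin{enumerate}
\item For all $Z\in\cZ$, $\langle X,Z_X-Z\rangle\geq\frac12\gap(X)\|Z_X-Z\|_F^2$.
\item $\gap(X+W)\geq\gap(X)-\sqrt2\|W\|_F$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i): $Z_X$ is also a leading matrix of $X-\gap(X)Z_X$, and $1-\langle Z_X,Z\rangle=\frac12\|Z_X-Z\|_F^2$.

(ii): Apply Mirsky's inequality $\sum_i(\sigma_i(X+W)-\sigma_i(X))^2\leq\|W\|_F^2$ \cite{Mirsky}.
\end{proof}

The next lemma is an instance of Toland duality \cite{Toland}. Put $\Phi_0=\frac12\|A-Y\|_F^2+f(A)$ and, for $Z\in\R^{m\times d}$,
\begin{gather*}
S(Z)=\prox_f(Y+Z),\qquad \Psi(Z)=\Phi_0-\min_S\Big(\tfrac12\|S-Y\|_F^2+f(S)-\langle Z,S\rangle\Big),\\
r(Z)=\Psi(Z)-\langle A,Z\rangle,\qquad c(Z)=\tfrac12\|Z\|_F^2-r(Z).
\end{gather*}

\begin{lemma}[Dual formulation]\label{l:dual}
The following hold.
\begin{enumerate}
\item $\min\Phi=\Phi_0-\max_{\cZ}\Psi$. For $Z\in\cZ$, the error of $S(Z)$ is at most $\max_{\cZ}\Psi-\Psi(Z)$. Every minimizer of $\Phi$ equals $S(Z)$ for a maximizer $Z$ of $\Psi$ on $\cZ$.
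\item The functions $r$ and $c$ are convex, have $1$-Lipschitz gradients, and vanish at $0$ together with their gradients. In particular, $0\leq r,c\leq\frac12\|\cdot\|_F^2$. Moreover, $\|\nabla c(Z)\|_F^2\leq\langle\nabla c(Z),Z\rangle$, and $Z\mapsto S(Z)-\frac12Z$ is $\frac12$-Lipschitz.
\item The error of $A$ is at most $\frac12$.
\item If $f=\|\cdot\|_1$, then $\Psi(Z)=\sum_{i,j}\big(h(Y_{ij}+Z_{ij})-h(Y_{ij})\big)$ with $h(t)=\frac12(|t|-1)_+^2$. Hence $r(Z)=\sum_{i,j}r_{ij}(Z_{ij})$, where $0\leq r_{ij}(t)\leq\frac12t^2$ and
\[
r_{ij}(t)=\tfrac12(t-1+Y_{ij})_+^2\ \text{ if } Y_{ij}\in[0,1],\ |t|\leq1;\qquad r_{ij}(t)=\tfrac12t^2\ \text{ if } Y_{ij}\geq1,\ t\geq0.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
The minimum defining $\Psi(Z)$ is attained only at $S(Z)$, and $\nabla\Psi(Z)=S(Z)$.

(i): Write $-\|S\|=\min_{Z\in\cZ}(-\langle Z,S\rangle)$ and minimize jointly over $(S,Z)$.

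(ii): Proximal operators are firmly nonexpansive \cite[Chapters~4 and~12]{BC}. Hence so are $\nabla r=S(\cdot)-A$ and $\nabla c=\mathrm{Id}-\nabla r$, and $2\nabla r-\mathrm{Id}$ is nonexpansive. All the claims follow, since $\Psi(0)=0$ and $S(0)=A$.

(iii): We have $\Phi(A)=\Phi_0-\|A\|$ and, by (ii), $\max_\cZ\Psi\leq\|A\|+\frac12$.

(iv): Minimize entry by entry.
\end{proof}

We use ETH in the following form, which is equivalent to the usual one by the sparsification lemma \cite{IPZ}: no deterministic algorithm decides the satisfiability of 3-CNF formulas with $n$ clauses in time $2^{o(n)}$. We also need two reductions from the literature.

\begin{lemma}[Known hardness results]\label{l:known}
The following hold.
\begin{enumerate}
\item There are a constant $\delta\in(0,\frac12)$ and a polynomial-time map from 3-CNF formulas with $n$ clauses to 3-CNF formulas with $p$ clauses, each on three distinct variables, where $n\leq p\leq n(\log n)^{O(1)}$. Satisfiable formulas are mapped to satisfiable ones. For an unsatisfiable input, every assignment violates at least $2\delta p$ clauses of the output.
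\item It is NP-hard to compute the largest number of edges in a complete bipartite subgraph (biclique) of a bipartite graph.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) is the PCP theorem of quasi-linear size \cite{Dinur} in its 3-CNF form, and (ii) is proved in \cite{Peeters}.
\end{proof}

\section{Proposed algorithm and complexity analysis}\label{sec:main}

For $X\in\R^{m\times d}$ and $x=(x_1,x_2)\in\R^m\times\R^d$, write
\[
\widetilde X=\begin{bmatrix}0&X\\X^\top&0\end{bmatrix},\qquad Z(x)=2x_1x_2^\top .
\]
Then $\langle X,Z(x)\rangle=x^\top\widetilde Xx$ and $\|Z(x)\|_F\leq\|x\|^2$. The nonzero eigenvalues of $\widetilde X$ are the nonzero numbers $\pm\sigma_i(X)$. For $\gamma>0$, define
\[
F_\gamma(Z)=\langle A,Z\rangle-(\|A\|-\gamma)\|Z\|_F-c(Z).
\]
On $\cZ$, the functions $F_\gamma$ and $\Psi$ differ by a constant. The algorithm approximately maximizes $F_\gamma$ over the larger set $\cB$ and then rescales the result.

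\begin{tcolorbox}[left=0pt,right=0pt,top=0pt,bottom=0pt,colback=blue!10!white,colframe=blue!50!white,boxrule=0.2pt,breakable]
\begin{algorithm}[Branching linearization]\label{algo}
~

\noindent$\triangleright$ \textbf{Step 1.} Given $\varepsilon\in(0,1)$, set $\eta=\varepsilon^2/25$, $A=\prox_f(Y)$, and $g=\min\{\gap(A),1\}$. If $g\leq2\sqrt\eta$, return $A$. Otherwise, let $B=\widetilde A-(\|A\|-g)I$, and let $e$ be a unit eigenvector of $B$ with eigenvalue $g$.

\smallskip
\noindent$\triangleright$ \textbf{Step 2.} For each multiple $\kappa$ of $\eta/4$ in $[0,g-\eta/4]$, let
\[
\cC_\kappa=\{x:\ \|x\|\leq1,\ \langle e,x\rangle\geq0,\ x^\top Bx\geq\kappa\},\qquad \mathcal X_{\kappa,0}=\{e\},
\]
and, for $0\leq n<\lceil98/\eta^2\rceil$, compute
\[
\mathcal X_{\kappa,n+1}=\Big\{\Proj_{\cC_\kappa}\big(x\pm\tfrac\eta7w\big):\ x\in\mathcal X_{\kappa,n},\ w\in\mathcal W(x)\Big\}.
\]
Here $\mathcal W(x)$ consists of the vectors, in an orthonormal eigenbasis of $\widetilde C$, whose eigenvalues exceed $\eta/16$ in absolute value, where $C=\nabla c(Z(x))=Z(x)+A-S(Z(x))$.

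\smallskip
\noindent$\triangleright$ \textbf{Step 3.} Among all points generated, choose $x$ with the largest value $F_g(Z(x))$. Return $S(\widehat Z)$, where $\widehat Z=Z(x)/\|Z(x)\|_F$.
\end{algorithm}
\end{tcolorbox}

\begin{remark}[Structure of the algorithm]\label{r:algo}
~
\begin{enumerate}
\item Apart from the simple eigenvalue $g$, all eigenvalues of $B$ are nonpositive. Hence $gee^\top-B\succeq0$, and the last two conditions defining $\cC_\kappa$ say that
$\sqrt g\,\langle e,x\rangle\geq(\kappa+x^\top(gee^\top-B)x)^{1/2}$.
Thus $\cC_\kappa$ is convex, and projecting onto it is a second-order cone program.
\item Since $\kappa\leq g-\eta/4$, the set $\cC_\kappa$ contains a ball of radius $\Omega(\eta/(1+\|A\|))$ about $(1-\eta/16)e$. For rational instances of \eqref{eq:l1}, the projections and spectral decompositions can thus be carried out to polynomially many bits in polynomial time. The depth of the search depends only on $\varepsilon$, so the rounding errors can be absorbed into $\varepsilon$. We give the analysis in exact arithmetic.
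\end{enumerate}
\end{remark}

The threshold \eqref{eq:curve} comes from the following lemma, which limits how far a maximizer over $\cB$ can lie from $\cZ$.

\begin{lemma}\label{l:norm}
Let $g=\min\{\gap(A),1\}>0$.
\begin{enumerate}
\item If $0<\gamma\leq g$, then every maximizer $Z$ of $F_\gamma$ on $\cB$ satisfies $F_\gamma(Z)>0$ and $\|Z\|_F\geq\gamma$.
\item If $g>2\sqrt\eta>0$, $Z\in\cB$, and $F_g(Z)\geq\max_\cB F_g-\eta$, then $\|Z\|_F\geq g-2\sqrt\eta$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i): For the leading matrix $Z_A$ of $A$, we have $F_\gamma(\gamma Z_A)\geq\gamma^2/2>0$. So a maximizer has the form $Z=tuv^\top$ with unit vectors $u,v$ and $t>0$. We may assume that $t<1$. Put $\theta=\|A\|-\gamma$ and $C=\nabla c(Z)$. The map $(a,b)\mapsto F_\gamma(ab^\top)$ has a local maximum at $(tu,v)$, whence
\[
(A-C)v=\theta u,\qquad (A-C)^\top u=\theta v.
\]
With $x=(u,v)/\sqrt2$ and $B_\gamma=\widetilde A-\theta I$, this reads $B_\gamma x=\widetilde Cx$. Each eigenvalue of $B_\gamma$ is either $\gamma$ or nonpositive, so $B_\gamma^2\succeq\gamma B_\gamma$. By Lemma~\ref{l:dual}(ii),
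\[
\gamma\,x^\top B_\gamma x\leq\|B_\gamma x\|^2=\|\widetilde Cx\|^2\leq\|C\|_F^2\leq\langle C,Z\rangle=t\,x^\top B_\gamma x.
\]
Since $t\,x^\top B_\gamma x=F_\gamma(Z)+c(Z)>0$, we obtain $t\geq\gamma$.

(ii): Let $\gamma=g-\sqrt\eta$, and let $Z'$ maximize $F_\gamma=F_g-\sqrt\eta\,\|\cdot\|_F$ on $\cB$. By (i),
\[
F_g(Z)-\sqrt\eta\,\|Z\|_F\leq F_g(Z')-\sqrt\eta\,\gamma\leq F_g(Z)+\eta-\sqrt\eta\,\gamma,
\]
which gives $\|Z\|_F\geq\gamma-\sqrt\eta$.
\end{proof}

We begin the main results with the upper bound. Its first step is a distance-decrement argument, in the spirit of the weak regularity lemma of Frieze and Kannan \cite{FK}.

\begin{theorem}[Approximation guarantee]\label{t:upper}
For every instance of \eqref{eq:prob} with $\tau=1$, Algorithm~\ref{algo} returns a matrix with error at most
\[
\tfrac12\big(1-\gap(A)\big)_+^2+\varepsilon .
\]
It uses $2^{O(\varepsilon^{-4}\log(2/\varepsilon))}$ evaluations of $\prox_f$ and $f$, spectral decompositions, and projections, independently of $m$ and $d$.
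\end{theorem}
\begin{proof}
For $\|x\|\leq1$, the matrix $C=\nabla c(Z(x))$ satisfies $\|\widetilde C\|_F^2\leq2$. Hence $|\mathcal W(x)|\leq512/\eta^2$, which gives the operation count. If $g\leq2\sqrt\eta$, then Lemma~\ref{l:dual}(iii) bounds the error by $\frac12\leq\frac12(1-g)^2+\varepsilon$. Suppose from now on that $g>2\sqrt\eta$.

We first show that some generated point $x$ satisfies
\begin{equation}\label{eq:near}
F_g(Z(x))\geq\max\nolimits_\cB F_g-\eta.
\end{equation}
Let $Z^*=tuv^\top$ maximize $F_g$ on $\cB$, with $u,v$ unit vectors. Put $x^*=\pm\sqrt{t/2}\,(u,v)$, with the sign chosen so that $\langle e,x^*\rangle\geq0$. Then $Z(x^*)=Z^*$, $\|x^*\|\leq1$, and
\[
\kappa^*:=x^{*\top}Bx^*=F_g(Z^*)+c(Z^*)\in(0,g].
\]
Some $\kappa$ in Step~2 satisfies $\kappa\leq\kappa^*\leq\kappa+\eta/2$, and then $x^*\in\cC_\kappa$. For $x\in\cC_\kappa$, the inequalities $\|A\|\geq g$ and $\|Z(x)\|_F\leq\|x\|^2$ give
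\[
F_g(Z(x))\geq x^\top Bx-c(Z(x))\geq F_g(Z^*)-\eta/2+c(Z^*)-c(Z(x)).
\]
If such an $x$ violates \eqref{eq:near}, then the convexity of $c$ yields, with $C=\nabla c(Z(x))$,
\[
\eta/2<c(Z(x))-c(Z^*)\leq\langle C,Z(x)-Z^*\rangle=\langle x+x^*,\widetilde C(x-x^*)\rangle\leq2\|\widetilde C(x-x^*)\|.
\]
Thus $\|\widetilde C(x-x^*)\|^2>\eta^2/16$. The eigenvectors outside $\mathcal W(x)$ contribute at most $4(\eta/16)^2=\eta^2/64$ to this quantity. Since $\|\widetilde C\|_F^2\leq2$, some $w\in\mathcal W(x)$ has $\langle w,x-x^*\rangle^2>3\eta^2/128>(\eta/7)^2$. For the appropriate sign,
\[
\big\|\Proj_{\cC_\kappa}(x\pm\tfrac\eta7w)-x^*\big\|^2\leq\big\|x\pm\tfrac\eta7w-x^*\big\|^2<\|x-x^*\|^2-\eta^2/49 .
\]
As $\|e-x^*\|^2\leq2$, this cannot happen $\lceil98/\eta^2\rceil$ times in succession. This proves \eqref{eq:near}, which then also holds for the point chosen in Step~3.

By Lemma~\ref{l:norm}(ii), $Z(x)\neq0$ for that point, so $\widehat Z$ is well defined. The function $\varphi(s)=F_g(s\widehat Z)$ has a $1$-Lipschitz derivative on $[0,1]$. Let $s^*$ maximize it. Then $\varphi(s^*)\geq\max_\cB F_g-\eta$, and Lemma~\ref{l:norm}(ii) gives $s^*\geq g-2\sqrt\eta>0$. Either $s^*=1$ or $\varphi'(s^*)=0$, and in both cases $\varphi(1)\geq\varphi(s^*)-\frac12(1-s^*)^2$. Therefore
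\[
\max\nolimits_\cZ\Psi-\Psi(\widehat Z)\leq\max\nolimits_\cB F_g-\varphi(1)\leq\eta+\tfrac12(1-g+2\sqrt\eta)^2\leq\tfrac12(1-g)^2+5\sqrt\eta .
\]
Lemma~\ref{l:dual}(i) completes the proof.
\end{proof}

The dependence on $\varepsilon$ makes Algorithm~\ref{algo} a theoretical tool. For a slightly larger gap, no branching is needed.

\begin{theorem}[Global optimality and linear convergence]\label{t:linear}
Consider \eqref{eq:prob} with $\tau=1$.
\begin{enumerate}
\item If $\overline Z$ is a leading matrix of $\overline S=S(\overline Z)$ and $\gap(\overline S)\geq1$, then $\overline S$ minimizes $\Phi$. It is the only minimizer if $\gap(\overline S)>1$.
\item Suppose that $\gap(A)>\frac{1+\sqrt2}{2}$. Let $Z_0\in\cZ$, and let $Z_{n+1}$ be the leading matrix of $S(Z_n)-\frac12Z_n$. Then $\Phi$ has a unique minimizer $\overline S$, and
$\|S(Z_n)-\overline S\|_F\leq2\big(2\gap(A)-\sqrt2\big)^{-n}$ for all $n$.
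\end{enumerate}
\end{theorem}
\begin{proof}
(i): For $Z\in\cZ$, the $1$-Lipschitz continuity of $\nabla\Psi$ and Lemma~\ref{l:gap}(i) give
\[
\Psi(Z)\leq\Psi(\overline Z)+\langle\overline S,Z-\overline Z\rangle+\tfrac12\|Z-\overline Z\|_F^2\leq\Psi(\overline Z)-\tfrac12(\gap(\overline S)-1)\|Z-\overline Z\|_F^2 .
\]
Now apply Lemma~\ref{l:dual}(i).

(ii): The map $X(Z)=S(Z)-\frac12Z$ is $\frac12$-Lipschitz with $X(0)=A$. By Lemma~\ref{l:gap}(ii), $\gap(X(Z))\geq\gamma:=\gap(A)-1/\sqrt2>\frac12$ on $\cZ$. Let $T(Z)$ be the leading matrix of $X(Z)$. Adding two instances of Lemma~\ref{l:gap}(i), we get
\[
\gamma\|T(Z)-T(Z')\|_F^2\leq\langle X(Z)-X(Z'),T(Z)-T(Z')\rangle .
\]
So $T$ is a contraction of the compact set $\cZ$ with ratio $1/(2\gamma)$. Its fixed point $\overline Z$ is the leading matrix of $S(\overline Z)=X(\overline Z)+\frac12\overline Z$, whose gap is at least $\gamma+\frac12>1$. The conclusion follows from (i), since $S(\cdot)$ is nonexpansive and $\|Z_0-\overline Z\|_F\leq2$.
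\end{proof}

We next show that Theorem~\ref{t:upper} cannot be improved for any value of the gap, even when $f=\|\cdot\|_1$. We need matrices that hide a nonnegative vector of very small mean. They are supplied by the following proposition, which is proved in Appendix~\ref{app}. From here on, $e=N^{-1/2}(1,\dots,1)\in\R^N$.

\begin{proposition}\label{p:hidden}
For each $\zeta\in(0,1)$, there are an integer $K\geq1$ and an algorithm with the following property. Given a 3-CNF formula with $n$ clauses, $n$ sufficiently large, it outputs in time $2^{\sqrt n(\log n)^{O(1)}}$ a rational symmetric matrix $Q\in\R^{N\times N}$ such that $N\geq n$, $0\preceq Q\preceq I$, $Qe=e$, and:
\begin{enumerate}
\item if the formula is satisfiable, then some unit vector $w\in\R_+^N$ has $\langle e,w\rangle\leq\zeta/K$ and $\|Qw-w\|\leq\zeta$;
\item if it is unsatisfiable, then $\sum_i(Qx)_i^4\leq K\|x\|^4/N$ for all $x\in\R^N$.
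\end{enumerate}
\end{proposition}

\begin{theorem}[Matching lower bound]\label{t:lower}
Assume ETH, and fix $g\in[0,1)$, $\varepsilon\in(0,1)$, and $\alpha\in(0,1]$. No deterministic algorithm that runs in time $2^{O((\log s)^{2-\alpha})}$ on inputs of length $s$ returns a matrix with error at most
\[
\tfrac12(1-g)^2-\varepsilon
\]
for every rational instance of \eqref{eq:l1} with $\tau=1$ and $\gap(A)\geq g$. In particular, no polynomial-time algorithm does so.
\end{theorem}
\begin{proof}
\emph{Construction.} Fix an integer $b\geq10/\varepsilon$ and a rational $a>0$ with $g':=(b+a)^2-b^2\in(g,g+1/b]$. An integer $R\geq b(1+b+a)$ and a number $\zeta\in(0,1)$ will be chosen below, depending only on $g,b,a$. Given a formula, let $K$ and $Q$ be as in Proposition~\ref{p:hidden}. We may assume that $N\geq Kb$. Define
\[
G=bQ+aee^\top,\qquad A=\begin{bmatrix}R^2I&RG\\RG&0\end{bmatrix},\qquad
Y_{ij}=\begin{cases}1-Kb/N&\text{if } i,j\leq N,\ i\neq j,\\ A_{ij}+\operatorname{sign}(A_{ij})&\text{otherwise,}\end{cases}
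\]
where $\operatorname{sign}(0)=0$. Then $Y$ is rational, and soft thresholding maps $Y$ to $A$.

The matrix $G$ has the simple eigenvalue $b+a$, and its other eigenvalues lie in $[0,b]$. Each eigenvalue $\gamma$ of $G$ gives the eigenvalues
\[
\lambda(\gamma)=\tfrac12\big(R^2+\sqrt{R^4+4R^2\gamma^2}\big)\quad\text{and}\quad R^2-\lambda(\gamma)
\]
of $A$. The second has absolute value at most $\gamma^2\leq R^2\leq\lambda(b)$. Hence $\gap(A)\geq\lambda(b+a)-\lambda(b)$, which tends to $g'>g$ as $R\to\infty$. We take $R$ so large that this difference is at least $g$.

For unit vectors $u=(u_1,u_2)$ and $v=(v_1,v_2)$ in $\R^N\times\R^N$, completing squares gives
\begin{equation}\label{eq:identity}
2u^\top Av=2R^2+\|Gu_1\|^2+\|Gv_1\|^2-R^2\|u_1-v_1\|^2-\|Rv_2-Gu_1\|^2-\|Ru_2-Gv_1\|^2 .
\end{equation}
Moreover, $\|Gx\|^2=b^2\|Qx\|^2+g'\langle e,x\rangle^2$ and $\|Qx\|^2\leq\|x\|^2-\|x-Qx\|^2$. With $\Lambda=R^2+b^2+g'$, it follows that
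\begin{equation}\label{eq:penalty}
2(\Lambda-u^\top Av)\geq b^2\|u_1-Qu_1\|^2+b^2\|v_1-Qv_1\|^2+\|Rv_2-Gu_1\|^2+\|Ru_2-Gv_1\|^2 .
\end{equation}

\emph{Unsatisfiable formulas.} We claim that
\begin{equation}\label{eq:no}
\max\nolimits_\cZ\Psi\leq\Lambda+5/b .
\end{equation}
If $u^\top Av\leq\Lambda-\frac12$, then $\Psi(uv^\top)\leq\Lambda$. Otherwise, each term on the right of \eqref{eq:penalty} is less than $1$. Then $\|u_1-Qu_1\|\leq1/b$ and $\|u_2\|\leq(1+b+a)/R\leq1/b$, and likewise for $v$. The vectors $u'=(Qu_1,0)$ and $v'=(Qv_1,0)$ thus satisfy $\|uv^\top-u'v'^\top\|_F\leq4/b$. We use Lemma~\ref{l:dual}(iv), Proposition~\ref{p:hidden}(ii), and the inequality $(t-\vartheta)_+^2\leq t^4/(16\vartheta^2)$ with $\vartheta=Kb/N$ to obtain
\[
r(u'v'^\top)\leq\frac12\sum_i(u_i'v_i')^2+\frac{N^2}{32K^2b^2}\sum_{i,j}(u_i'v_j')^4\leq\frac K{2N}+\frac1{32b^2}\leq\frac1b .
\]
Since $r$ is $1$-Lipschitz on the unit Frobenius ball and $u^\top Av\leq\Lambda$, this proves \eqref{eq:no}.

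\emph{Satisfiable formulas.} Take $w$ from Proposition~\ref{p:hidden}(i), and put
\[
x=\sqrt g\,e+\sqrt{1-g}\,w,\qquad \nu=\|x\|^2+\|Gx\|^2/R^2,\qquad u=(x,Gx/R)/\sqrt\nu .
\]
Then $\|u\|=1$, $1\leq\|x\|^2\leq1+\zeta$, and $1\leq\nu\leq\overline\nu:=(1+\zeta)(1+(b+a)^2/R^2)$. As $\|Qx\|\geq1-\zeta$ and $\langle e,x\rangle\geq\sqrt g$, identity \eqref{eq:identity} gives
\[
u^\top Au=R^2+\|Gx\|^2/\nu\geq R^2+\big(b^2(1-\zeta)^2+g^2\big)/\overline\nu .
\]
The matrix
\[
X=xx^\top-gee^\top=\sqrt{g(1-g)}\,(ew^\top+we^\top)+(1-g)ww^\top
\]
is a sum of three entrywise nonnegative matrices. Hence $\|X\|_F^2\geq2g(1-g)+(1-g)^2=1-g^2$. Also, $\sum_{i,j}X_{ij}=Ne^\top Xe\leq2N\zeta/K$. The upper left block of $uu^\top$ dominates $X/\nu$ entrywise. By Lemma~\ref{l:dual}(iv) and the inequality $(t-\vartheta)_+^2\geq t^2-2\vartheta t$ for $t\geq0$,
\[
r(uu^\top)\geq\frac12\sum_{i,j\leq N}\Big(\frac{X_{ij}}\nu-\frac{Kb}N\Big)_+^2\geq\frac{1-g^2}{2\overline\nu^2}-2b\zeta .
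\]
The resulting lower bound on $\Psi(uu^\top)-R^2$ involves neither $K$ nor $N$. As $R\to\infty$ and $\zeta\to0$, it tends to
\[
b^2+g^2+\tfrac12(1-g^2)=b^2+g+\tfrac12(1-g)^2 .
\]
We fix $R$ and $\zeta$ so that it is within $1/b$ of this limit. Since $g'\leq g+1/b$,
\begin{equation}\label{eq:yes}
\max\nolimits_\cZ\Psi\geq\Lambda+\tfrac12(1-g)^2-2/b .
\end{equation}

\emph{Conclusion.} Suppose that $S$ has error at most $\frac12(1-g)^2-\varepsilon$. By Lemma~\ref{l:dual}(i), \eqref{eq:no}, and \eqref{eq:yes}, the number $\Phi_0-\Phi(S)$ is at least $\Lambda+8/b$ for a satisfiable formula and at most $\Lambda+5/b$ otherwise. Evaluating it to accuracy $1/b$ decides the formula. The instance has length $s=2^{\sqrt n(\log n)^{O(1)}}$, so an algorithm as in the statement would decide satisfiability in time $2^{o(n)}$, contrary to ETH.
\end{proof}

\begin{remark}[The two ends of the threshold]
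For $g=0$, Lemma~\ref{l:dual}(iii) and Theorem~\ref{t:lower} show that, under ETH, soft thresholding has the best constant error guarantee among all polynomial-time methods. It does not benefit from a gap, since its error is exactly $\frac12$ for every scalar input $Y\geq1$. At the other end, Theorems~\ref{t:upper} and~\ref{t:lower} show that, under ETH, the class $\gap(A)\geq g$ has a polynomial-time additive approximation scheme if and only if $g\geq1$.
\end{remark}

For high accuracy, ETH can be replaced by $\mathrm P\neq\mathrm{NP}$.

\begin{theorem}[NP-hardness]\label{t:NP}
It is NP-hard to solve \eqref{eq:l1} with $\tau=1$ and $m=d=n$ to within error $2^{-20}n^{-12}$, even if the entries of $Y$ take only two nonnegative values.
\end{theorem}
\begin{proof}
Let $E\in\{0,1\}^{n\times n}$ be the biadjacency matrix of a bipartite graph, and let $k\geq1$ be the largest number of edges in a biclique. Put $\mu=2^{-17}n^{-11}$ and $Y=(1+\mu)E$. By Lemma~\ref{l:dual}(iv),
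\[
\Psi(uv^\top)=\frac12\sum_{E_{ij}=1}\big((\mu+u_iv_j)_+^2-\mu^2\big)\qquad(\|u\|=\|v\|=1).
\]
So the maximum is attained with $u,v\geq0$, and for such vectors
\[
\Psi(uv^\top)=\tfrac12+\mu\,u^\top Ev-\tfrac12\rho^2,\qquad\text{where }\rho=\Big(\sum_{E_{ij}=0}u_i^2v_j^2\Big)^{1/2}.
\]
The normalized indicator vectors of a largest biclique give the value $\frac12+\mu\sqrt k$. At a maximizer, therefore, $\rho^2\leq2\mu\|E\|\leq2\mu n$. The sets $\{i:u_i>\sqrt\rho\}$ and $\{j:v_j>\sqrt\rho\}$ span a biclique, possibly empty. The remaining parts of $u$ and $v$ have norms at most $\sqrt{n\rho}$. Hence $u^\top Ev\leq\sqrt k+2n\sqrt{n\rho}\leq\sqrt k+1/(8n)$, and
\[
\sqrt k\leq\mu^{-1}\big(\max\nolimits_\cZ\Psi-\tfrac12\big)\leq\sqrt k+1/(8n).
\]
Square roots of distinct integers in $[1,n^2]$ differ by at least $1/(2n)$. The objective value of a matrix with error at most $\mu/(8n)=2^{-20}n^{-12}$ therefore determines $k$, and Lemma~\ref{l:known}(ii) applies.
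\end{proof}

\section{Application to RPCA}\label{sec:RPCA}

The hardness results pass from the proximal subproblem to the whole model of Example~\ref{ex:RPCA}.

\begin{theorem}[Complexity of the RPCA model]\label{t:RPCA}
Problem \eqref{eq:RPCA} is NP-hard. Under ETH, for each fixed $\varepsilon>0$, no polynomial-time algorithm always finds a pair $(L,S)$ whose objective value is within $(\frac12-\varepsilon)\tau^2$ of the minimum.
\end{theorem}
\begin{proof}
Let $Y\in\R^{n\times n}$ be an instance of \eqref{eq:l1} with unit weight and objective $\Phi$. Take $m=d=(n+1)^2$, so that $\tau=1/(n+1)$ in \eqref{eq:RPCA}. Let $M$ have upper left block $\tau Y$ and zeros elsewhere. For $Z\in\cZ$, consider the convex problem obtained from \eqref{eq:RPCA} by replacing $\|S\|$ with $\langle Z,S\rangle$, and put $S_Z=\prox_{\tau\|\cdot\|_1}(M+\tau Z)$.

Since $|Z_{ij}|\leq1$, the matrix $S_Z$ vanishes outside the block. Inside the block, $|(M-S_Z)_{ij}|\leq\tau+\tau|Z_{ij}|$. Thus $\|M-S_Z\|\leq\tau(n+1)=1$, so $M-S_Z$ is a subgradient of $\|\cdot\|_*$ at $0$. It follows that $(0,S_Z)$ solves the convex problem. Minimizing over $Z$ shows that the optimal value of \eqref{eq:RPCA} is $\tau^2\min\Phi$. The proofs of Theorems~\ref{t:lower} and~\ref{t:NP} use only an approximation of this value, so both claims follow.
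\end{proof}

\begin{remark}[Consequences for BPL-ADMM]
The $S$-update in \cite[Section~4.1]{PDES} has the form $S_{n+1}=\prox_{\tau'\|\cdot\|_1}(Y_n+\tau'Z)$. Here $Z$ is a leading matrix of $S_n$, the matrix $Y_n$ is formed from the current iterates, and $\tau'=\tau/(\rho+\alpha)$, with $\rho$ and $\alpha$ the penalty and proximal parameters. By Theorem~\ref{t:NP}, no general polynomial-time routine can replace this update by the exact proximal step unless $\mathrm P=\mathrm{NP}$. On the other hand, Theorem~\ref{t:linear}(i) shows that the linearized update is an exact proximal step at every fixed point with $\gap(S)\geq\tau'$. This test needs only the two largest singular values of $S$.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

We have shown that the proximal operator of $\|\cdot\|_1-\|\cdot\|$ is NP-hard to evaluate, and that under ETH its polynomial-time approximation threshold on inputs with spectral gap at least $g$ is $\frac12(\tau-g)_+^2$. The upper bound holds for every closed proper convex function in place of the $L_1$ norm, so the regularizer of \cite{PDES} is already a worst case in this class. Two questions remain open. One is whether the lower bound follows from $\mathrm P\neq\mathrm{NP}$ alone. The other is whether the running time can be made polynomial in $\log(1/\varepsilon)$ for gaps between $\tau$ and $\frac{1+\sqrt2}2\tau$.

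\appendix
\section{Construction of the matrix in Proposition~\ref{p:hidden}}\label{app}

Steps~1 and~2 below adapt the two-prover protocol of Natarajan and Zhang \cite{NZ}, which combines the uniformity test of Chen and Drucker \cite{CD} with birthday repetition \cite{AIM}. The counting in Step~2 is close to that in \cite{Manurangsi}. Passing from product tensors to fourth moments of Gaussian polynomials follows an idea of Barak et al.\ \cite{BBHKSZ}, and the estimate in Step~3 is the one behind the fourth moment theorem \cite{NP}. The additional feature that Theorem~\ref{t:lower} requires is a nonnegative witness that is almost fixed by $Q$.

Fix an even $k\geq2$ such that $K:=4(k+1)^2$ satisfies $2^{-k/4}\leq\zeta/K$. Replace the formula by its image under Lemma~\ref{l:known}(i), which has $p$ clauses. All limits below are taken as $n\to\infty$ with $k$ fixed.

\smallskip
\noindent\emph{Step 1: a subspace that samples clauses evenly.}
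Let $\Sigma$ be the set of the $7p$ pairs consisting of a clause and an assignment of its three variables that satisfies it. On $\R^\Sigma$, let $P_0$ be the orthogonal projector onto the constant vectors. Let $P_1$ be the orthogonal projector onto the vectors whose entries sum to zero within each clause. Then $P_0P_1=0$. Put
\[
\ell=\lceil\sqrt p\log_2p\rceil,\qquad\Omega=\Sigma^\ell,\qquad\beta=(1-\delta)^{\ell/14}.
\]
For $J\subseteq\{1,\dots,\ell\}$, let $\Pi_J$ be the tensor product with factor $P_0$ at the positions in $J$ and $P_1$ elsewhere. Then $\Pi=\sum_{|J|\geq\ell/14}\Pi_J$ is a rational orthogonal projector on $\R^\Omega$.

Call a distribution on $\Omega$ \emph{spread} if, for every set $\mathcal S$ of at least $\delta p$ clauses, a sample avoids $\mathcal S$ with probability at most $\beta$. For such an $\mathcal S$, let $D$ be the coordinate projector of $\R^\Sigma$ onto the clauses outside $\mathcal S$. It commutes with $P_1$, so
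\[
P_0DP_1=0,\qquad P_1DP_1\preceq P_1,\qquad P_0DP_0\preceq(1-\delta)P_0 .
\]
Consequently, $\Pi D^{\otimes\ell}\Pi=\sum_{|J|\geq\ell/14}\Pi_JD^{\otimes\ell}\Pi_J\preceq\beta\Pi$. It follows that, if $U$ is a unit tensor in the range of $\Pi^{\otimes i}$ and $(\omega_1,\dots,\omega_i)\in\Omega^i$ is drawn with probability $U_{\omega_1\dots\omega_i}^2$, then the distribution of $\omega_1$ is spread.

Call $\omega,\omega'\in\Omega$ \emph{compatible} if each partial assignment in $\omega$ agrees with each one in $\omega'$ on their common variables. Given a satisfying assignment, let $\psi_1\in\R^\Sigma$ be the normalized indicator of its $p$ restrictions to the clauses, and let $\psi=\psi_1^{\otimes\ell}$. Any two elements of the support of $\psi$ are compatible. Also, $\psi_1=P_0\psi_1+P_1\psi_1$ and $\|P_0\psi_1\|^2=1/7$, so
\begin{equation}\label{eq:honest}
\|\psi-\Pi\psi\|^2=\Pr\big[\mathrm{Binomial}(\ell,1/7)<\ell/14\big]\to0 .
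\end{equation}

\noindent\emph{Step 2: compatibility is rare for unsatisfiable formulas.}
Suppose that the formula is unsatisfiable. Let $\omega,\omega'$ be independent samples from two spread distributions, and let $\pi$ be the probability that they are compatible. Put $t=\lceil\sqrt p\,\rceil$, and draw independent copies $\omega_1,\dots,\omega_t$ of $\omega$. By Jensen's inequality, $\omega'$ is compatible with all of them with probability at least $\pi^t$.

By a union bound, the probability that at least $\delta p$ clauses occur in none of the $\omega_i$ is at most $2^p\beta^t$. Suppose that this event does not occur. Give each variable occurring in $\omega_1,\dots,\omega_t$ one of the values it receives there, and assign the other variables arbitrarily. This assignment violates at least $2\delta p$ clauses, and at least $\delta p$ of these occur in some $\omega_i$. An element $\omega'$ compatible with all the $\omega_i$ must avoid the latter clauses, since on such a clause it would have to agree with the violating assignment. This has probability at most $\beta$. Hence $\pi^t\leq2^p\beta^t+\beta$.

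Since $(t-1)\ell/p\to\infty$, we have $2^p\beta^{t-1}\leq1$ for large $n$. Since $\ell/t\to\infty$, we conclude that
\begin{equation}\label{eq:chi}
\pi\leq\chi:=(2\beta)^{1/t}\to0 .
\end{equation}

\noindent\emph{Step 3: Gaussian polynomials.}
For $1\leq j\leq k$, let $E_j$ be the coordinate projector of $(\R^\Omega)^{\otimes j}$ onto the tuples whose entries at distinct positions are compatible. Put $Q_j=\Pi^{\otimes j}E_j\Pi^{\otimes j}$ and $Q_0=1$. Each $Q_j$ satisfies $0\preceq Q_j\preceq I$ and preserves symmetric tensors.

Let $\xi$ be a standard Gaussian vector in $\R^\Omega$. We use the following facts from \cite[Chapter~3]{Janson}. Each polynomial $\varphi(\xi)$ of degree at most $k$ has a unique orthogonal expansion $\varphi=\sum_{j=0}^kI_j(T_j)$, where $T_j$ is a symmetric tensor of order $j$ and $I_j(T_j)$ is its Wick polynomial. One has $\E I_j(T)^2=j!\|T\|^2$. For a unit vector $\psi$, the polynomial $I_j(\psi^{\otimes j})$ is the $j$th Hermite polynomial of $\langle\psi,\xi\rangle$. Finally, $\E I_j(T)^4$ is the sum of the complete contractions of four copies of $T$, over all pairings of their $4j$ indices that never pair two indices of the same copy.

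Define $\mathcal Q\varphi=\sum_jI_j(Q_jT_j)$. This operator is self-adjoint, lies between $0$ and the identity, and fixes constants.

Suppose that the formula is unsatisfiable, and let $T$ be symmetric of order $j\geq1$. For $0<i<j$ and unit tensors $U,V$ of orders $i$ and $j-i$, Step~1 and \eqref{eq:chi} give
\[
|\langle Q_jT,U\otimes V\rangle|\leq\|T\|\,\big\|E_j\big(\Pi^{\otimes i}U\otimes\Pi^{\otimes(j-i)}V\big)\big\|\leq\sqrt\chi\,\|T\| .
\]
Thus every nontrivial flattening of $Q_jT$ into a matrix has spectral norm at most $\sqrt\chi\,\|T\|$. In the formula for $\E I_j(Q_jT)^4$, there are $3(j!)^2$ pairings that match each copy entirely with one other copy, and each contributes at most $\|T\|^4$. In any other pairing, two copies share $i$ indices with $0<i<j$. Contracting these two gives a tensor of norm at most $\sqrt\chi\,\|T\|^2$, and contracting the other two gives one of norm at most $\|T\|^2$. By the Cauchy--Schwarz inequality, this pairing contributes at most $\sqrt\chi\,\|T\|^4$. Hence, for large $n$,
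\[
\E I_j(Q_jT)^4\leq\big(3(j!)^2+(4j)!\sqrt\chi\big)\|T\|^4\leq4\big(\E I_j(T)^2\big)^2 .
\]
The outer inequality is trivial for $j=0$. The Minkowski and Cauchy--Schwarz inequalities now yield
\begin{equation}\label{eq:fourth}
\E(\mathcal Q\varphi)^4\leq4(k+1)^2(\E\varphi^2)^2=K(\E\varphi^2)^2 .
\end{equation}

Suppose instead that the formula is satisfiable, and let $\varphi_*=\langle\psi,\xi\rangle^k/\sqrt{(2k-1)!!}$. Then $\varphi_*\geq0$, $\E\varphi_*^2=1$, and
\begin{equation}\label{eq:mean}
(\E\varphi_*)^2=\frac{((k-1)!!)^2}{(2k-1)!!}=\prod_{i=1}^{k/2}\frac{2i-1}{k+2i-1}\leq2^{-k/2}\leq(\zeta/K)^2 .
\end{equation}
The tensors in the expansion of $\varphi_*$ are multiples of $\psi^{\otimes j}$, with coefficients depending only on $k$. Since $E_j\psi^{\otimes j}=\psi^{\otimes j}$, we have $\|Q_j\psi^{\otimes j}-\psi^{\otimes j}\|\leq2j\|\Pi\psi-\psi\|$. By \eqref{eq:honest}, for large $n$,
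\begin{equation}\label{eq:fixed}
\E(\mathcal Q\varphi_*-\varphi_*)^2\leq\zeta^2 .
\end{equation}

\noindent\emph{Step 4: a finite sample space.}
The vector of the first $4k$ moments of a standard Gaussian variable lies in the convex hull of $\{(t,\dots,t^{4k}):t\in\mathbb Q\}$. Otherwise, separation would give a nonzero nonnegative polynomial with nonpositive Gaussian mean. The weights of a finite convex combination can be taken rational, since they solve a rational linear system of equations and inequalities. Repeating nodes, we obtain a list of $q$ rational numbers, depending only on $k$, whose uniform distribution has these moments.

Let $(\xi_\omega)_{\omega\in\Omega}$ now be $4k$-wise independent and uniform on this list. Such variables can be constructed on a uniform probability space with $N$ points, where $|\Omega|\leq N\leq|\Omega|^{O(1)}$. For prime $q$, take a field of characteristic $q$ with between $|\Omega|$ and $q|\Omega|$ elements, evaluate a random polynomial of degree less than $4k$ at distinct points, and apply a linear surjection onto $\mathbb F_q$. For general $q$, take the product of these spaces over the prime factors of $q$, with multiplicity.

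The resulting points $\xi^{(1)},\dots,\xi^{(N)}$ reproduce the Gaussian expectation of every polynomial of degree at most $4k$. So the map $\varphi\mapsto x_\varphi=N^{-1/2}(\varphi(\xi^{(i)}))_{i\leq N}$ is an isometry on polynomials of degree at most $k$, with
\[
x_1=e,\qquad\langle e,x_\varphi\rangle=\E\varphi,\qquad\sum\nolimits_i(x_\varphi)_i^4=\E\varphi^4/N .
\]
Define $Qx_\varphi=x_{\mathcal Q\varphi}$, and let $Q$ vanish on the orthogonal complement of these vectors. Then $Q$ is symmetric, $0\preceq Q\preceq I$, and $Qe=e$. The sample points are rational, and $\mathcal Q$ has a rational matrix in the monomial basis. Hence $Q$ is rational and can be computed by linear algebra in time $|\Omega|^{O(1)}=2^{\sqrt n(\log n)^{O(1)}}$. Property (i) follows from \eqref{eq:mean} and \eqref{eq:fixed} with $w=x_{\varphi_*}$, and property (ii) follows from \eqref{eq:fourth}. \qed

\end{document}
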